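# Graphical Causal Models in Continuous Time and the Identification of Cross-World Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider graphical causal models whose variables evolve in continuous time, and ask which joint laws of counterfactuals from different worlds are determined by experiments. Hidden confounding is unrestricted, and mechanisms may differ between subjects and change with time. We give a necessary and sufficient condition. Given any set of permitted covariations and any set of permitted jumps for the counterfactual processes, such a law is identified if and only if it is identified for processes with independent increments. The nonparametric problem thus reduces to one about Gaussian covariances and Poisson rates.

For ordinary differential equations, and for diffusions with one driving noise per variable, it follows that experiments determine the joint law of all counterfactual trajectories. For such variables the FFRCISTG model of Robins (1986) coincides with the NPSEM of Pearl (2000). Finally we give a complete criterion for path-specific effects. The results require that the variables can be switched rapidly, and that their rates of change respond to interventions only through the current state.

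## 1 Introduction

An experiment shows how each subject responds to one course of treatment. Many causal conclusions refer to two. One may claim that smoking raised the blood pressure of most smokers, or that it would have harmed them even had their blood pressure followed its smoke-free course. Both claims concern the joint distribution of counterfactuals from different worlds, and it is natural to ask what evidence could support them.

Robins and Richardson (2010), hereafter R&R, approached this question by comparing different readings of a causal graph. The finest fully randomized causally interpretable structured tree graph (FFRCISTG) model asserts independence only among counterfactuals that belong to one world. The non-parametric structural equation model (NPSEM) asserts it across worlds as well. The latter thereby identifies the pure direct effect (PDE) of Robins and Greenland (1992); see Pearl (2001). R&R showed that its additional assumptions can fail in a way that no experiment on the variables of the graph detects. More generally, experiments almost never determine the counterfactual law of a discrete causal model (Bareinboim et al., 2022).

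In these results each mechanism acts once. Blood pressure, however, responds to smoking at every moment, and an experiment can place a subject in different worlds at different moments. It still cannot observe two worlds at the same moment. Our main result, Theorem 2, shows that in the models considered here this is the only obstacle. If a cross-world law can be recovered when increments are independent over time, then it can be recovered under arbitrary serial dependence, heterogeneity and confounding.

The theorem has three main consequences.

First, for differential equations and diffusions with arbitrary random coefficients, experiments determine the entire joint law of the counterfactual trajectories. This includes the distribution of individual treatment effects.

Second, for such systems single-world independence implies cross-world independence. The two models that R&R contrasted are then the same model.

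Third, we obtain a complete criterion for path-specific effects. Under an NPSEM on an ordinary graph, identification is prevented by a recanting witness (Avin et al., 2005) or, with hidden confounding, by a recanting district (Shpitser, 2013). In our criterion districts play no role, and a recanting witness is harmless when it is a diffusion.

These conclusions have a price. We need a treatment that can be switched, and variables that can be held at chosen values while their natural changes are recorded. Those changes must not depend on earlier interventions through an unrecorded state. Only the final outcome may have arbitrary memory. Nothing here alters R&R's analysis of a treatment that can be given only once.

The closest earlier idea is the crossover design of Robins and Greenland (1992), developed by Imai et al. (2013). It assumes that a subject's counterfactuals are the same in two periods. Arellano and Bonhomme (2012) use variation within subjects to identify distributions of effects in panel models, with coefficients that are constant over time. We assume no stability over time. Other routes to cross-world identification use rank preservation (R&R, §4.4; Nasr-Esfahany et al., 2023) or a treatment with separable components (R&R; Didelez, 2019; Robins et al., 2022). Qian (2025) studies mediation in micro-randomized trials under a cross-world independence assumption. Levis and Bonvini (2026) give sharp bounds in the presence of recanting witnesses. For ordinary interventions in continuous time see Sokol and Hansen (2014), Ryalen et al. (2026) and Boeken and Mooij (2026).

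Our proof borrows three classical devices. One is inverse probability weighting (Horvitz and Thompson, 1952), which Bojinov and Shephard (2019) apply to time series experiments. Another is the stochastic exponential (Doléans-Dade, 1970), which we compute along grids in the manner of Föllmer (1981). The third is the analytic continuation by which a point process is recovered from a thinning of it (see Kallenberg, 2017).

Section 2 defines the models and Section 3 proves the main theorem. Section 4 applies it to nested counterfactuals, Section 5 to the comparison of the FFRCISTG model with the NPSEM, and Section 6 to path-specific effects. Section 7 concludes.

## 2 Graphical Causal Models in Continuous Time

Follow-up is the interval $(0,1]$. Throughout, $n$ is a power of 2. The *cells* of the corresponding grid are $I_k=((k-1)/n,k/n]$, and $\Delta_k$ denotes an increment over $I_k$. A *step function* is a function that is constant on the cells of some grid. Integrals without limits are over $(0,1]$.

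There is a binary treatment $X$, real variables $Z_1,\dots,Z_d$, and a final outcome $Y$. A *state* is a value $v=(x,z_1,\dots,z_d)$. A *schedule* $\bar v$ is a state-valued step function $t\mapsto v(t)$. In the running example, adapted from R&R, $X$ is smoking, $Z$ is blood pressure and $Y$ indicates myocardial infarction.

### 2.1 One-step ahead counterfactuals

A *population* is a probability space of subjects, with starting values $S=(S_1,\dots,S_d)$ for the variables, that satisfies four assumptions.

**(i)** For every state $v$ there is a process $M^v=(M^v_1,\dots,M^v_d)$ with $M^v(0)=0$. For every schedule there is an outcome $Y(\bar v)\in[0,1]$.

An increment of $M^{(x,z)}$ is the change that blood pressure would naturally undergo during that interval, were smoking held at $x$ and pressure at $z$. Equivalently, it is the change that an experimenter must cancel in order to hold the pressure fixed.

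**(ii)** Under the schedule $\bar v$ the experimenter records $S$, $Y(\bar v)$ and the path
$$N^{\bar v}(t)=\int_0^t M^{v(s)}(ds),$$
which follows the increments of $M^v$ on the cells where the schedule equals $v$.

Recording a natural change and then overriding it is a single-world operation (Richardson and Robins, 2013). Assumption (ii) also contains an individual-level exclusion restriction: the current natural change does not depend on earlier states. It may depend in any way on time, and on hidden processes that the interventions do not affect.

**(iii)** $M^v=C^v+J^v$, where $C^v$ is continuous and $J^v$ is right-continuous and piecewise constant, with finitely many jumps and $J^v(0)=0$. For any two coordinates $a=(v,i)$ and $b=(w,j)$, write $C_a=C^v_i$ and $C_b=C^w_j$. There is a continuous process $Q_{ab}$ such that, for every dyadic $t$,
$$\sum_{k\le nt}\Delta_kC_a\,\Delta_kC_b\longrightarrow Q_{ab}(t)\quad\text{in probability.}$$

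This covers differential equations, diffusions, counting processes and their combinations.

**(iv)** There is a $\sigma$-field $\mathcal U$, for which $S$ and all the $M^v$ are measurable, with the following property. For every finite set of states there is a finite $\mathcal U$-measurable $K$ such that
$$\big|E[Y(\bar v)-Y(\bar v')\mid\mathcal U]\big|\le K\,\mathrm{Leb}\{t:v(t)\ne v'(t)\}\tag{1}$$
for all schedules with values in that set.

Thus a brief change of schedule has a small effect on a subject's risk. For example, (1) holds if the risk of infarction given $\mathcal U$ is $1-e^{-\Lambda(\bar v)}$, with a cumulative hazard $\Lambda$ that is Lipschitz in this sense. The outcome may be irreversible, and may depend on the whole schedule through unrecorded states.

When a graph is given we also require that $M_j^v$ depend on $v$ only through $z_j$ and the parents of $Z_j$. Likewise $Y(\bar v)$ depends only on the paths of the parents of $Y$. Feedback among the $Z_j$ is allowed until Section 6.

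### 2.2 FFRCISTG models and NPSEMs

None of (i)–(iv) is an independence assumption. By Theorem 1 of R&R, the FFRCISTG model amounts to mutual independence of the one-step ahead counterfactuals within each world. We take this as the definition, treating each process as one node.

A population obeys the *FFRCISTG model* if, for every schedule,
$$(S_1,N_1^{\bar v}),\ \dots,\ (S_d,N_d^{\bar v}),\ Y(\bar v)\quad\text{are mutually independent.}\tag{2}$$
Write $\epsilon_j=(S_j,(M_j^v)_v)$ for the whole mechanism of $Z_j$. The variables $Z_1,\dots,Z_d$ obey the *NPSEM* if $\epsilon_1,\dots,\epsilon_d$ are mutually independent. Neither model is assumed before Section 5.

### 2.3 Identification and noise specifications

**Definition 1** *Two populations are* equivalent *if $(S,N^{\bar v},Y(\bar v))$ has the same law in both for every schedule. A parameter is* identified *in a class of populations if it takes the same value in any two equivalent members of the class.*

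Identification therefore always means identification from experiments. Adaptive designs on a grid, with countably many possible states, add nothing. Their laws are obtained by summing over the schedules that they might produce.

Now fix a set $\mathcal V$ of $m<\infty$ states and consider only schedules with values in $\mathcal V$. Stack the $M^v$ into one process $M=C+J$ in $\mathbb R^{md}$, with jumps $\delta M(t)=M(t)-M(t-)$. Write $y^v$ for the block of a vector $y\in\mathbb R^{md}$ that belongs to $v$.

The matrix $Q$ is a continuous path with $Q(0)=0$ and positive semidefinite increments. We give the space of such paths the uniform topology. The diagonal blocks $Q^v$ form the *single-world part* $Q^{sw}=(Q^v)_{v\in\mathcal V}$.

A *noise specification* is a nonempty Borel set $\mathcal Q$ of such paths together with a Borel set $\mathcal J\subset\mathbb R^{md}\setminus\{0\}$. A population *conforms* to it if, with probability one, $Q\in\mathcal Q$ and every jump of $M$ lies in $\mathcal J$. A specification says nothing about drifts, about the times of jumps, or about dependence between these and the outcome.

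## 3 Identification of Cross-World Laws

Let $A$ be a step function whose values are real matrices with $md$ columns, and put
$$(A\cdot M)(t)=\int_0^tA\,dM.$$
When $A$ is the identity, $A\cdot M$ consists of all the counterfactual processes. When $A(t)$ selects the block $v(t)$, it is the observable path $N^{\bar v}$. Other choices take different variables from different worlds, or form individual effects by subtraction.

**Theorem 2** *For every noise specification $(\mathcal Q,\mathcal J)$ and every $A$, the following are equivalent.*

*(a) Among all conforming populations the law of $(S,A\cdot M)$ is identified. So is $E[Y(\bar v)\Phi(S,A\cdot M)]$, for every schedule $\bar v$ and every bounded measurable $\Phi$.*

*(b) The law of $A\cdot M$ is identified among the conforming populations in which $S=0$, $Y\equiv0$ and $M$ has independent increments.*

*(c) Both of the following hold.*

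- *(c1) Any two members of $\mathcal Q$ with the same single-world part give the same path $t\mapsto\int_0^tA\,dQ\,A^\top$.*
- *(c2) Suppose two finite measures on $\mathcal J$ have, for every $v$, the same image away from $0$ under $y\mapsto y^v$. Then they have, for every $t$, the same image away from $0$ under $y\mapsto A(t)y$.*

In words, a cross-world law is identified exactly when its covariation and its jump rates are determined by their single-world counterparts.

### 3.1 Necessity

Clearly (a) implies (b).

*Proof that (b) implies (c):* Let $Q,Q'\in\mathcal Q$ have the same single-world part. In two populations take $M$ to be a continuous centered Gaussian process with independent increments, with covariance $Q(t)$ in one and $Q'(t)$ in the other. Both populations conform. Under any schedule, $N^{\bar v}$ is centered Gaussian with independent increments, and its covariance involves only the single-world part. The populations are therefore equivalent. By (b) the covariances of $A\cdot M$ agree, which is (c1).

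For (c2), fix one such Gaussian process. Add to it an independent compound Poisson process with Lévy measure $\nu$ in one population and $\nu'$ in the other, where $\nu,\nu'$ are the two given measures. Again the populations conform and are equivalent. Let $I$ be a cell on which $A$ is constant, and let $F$ be a Borel set not containing $0$. The expected number of jumps of $A\cdot M$ during $I$ with size in $F$ is $\mathrm{Leb}(I)\,\nu(A^{-1}F)$. By (b) this is unchanged when $\nu$ is replaced by $\nu'$. $\square$

### 3.2 A functional that experiments determine

The idea behind sufficiency is as follows. Suppose $\varphi_k^v$ is observed when cell $k$ is spent in state $v$. Every term in the expansion of $\prod_k(1+\sum_v\varphi_k^v)$ uses at most one state in each cell. Experiments therefore determine the mean of this product, although the product involves all the worlds. We compute its limit as the grid is refined.

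Fix $0<p\le1/m$. We use three kinds of test function:

- $\eta=(\eta_v)$ is a step function with values in $\mathbb R^{md}$;
- $B=(B_v)$ consists of symmetric $d\times d$ matrix step functions with $B_v-\eta_v\eta_v^\top/p$ positive semidefinite;
- $h(t,y)=\sum_vf_v(t,y^v)$, where the $f_v$ are measurable and constant in $t$ on the cells of some grid, with $f_v(t,0)=0$ and $-p\le f_v\le0$. We call such an $h$ *admissible*.

Define
$$\mathcal E(\eta,B,h)=\exp\Big\{i\!\int\eta^\top dC+\tfrac12\!\int\eta^\top dQ\,\eta-\sum_v\int\mathrm{tr}(B_v\,dQ^v)\Big\}\prod_t\{1+h(t,\delta M(t))\},$$
where the product is over the jump times of $M$.

**Lemma 3** *Given two equivalent populations, a schedule $\bar v$ and $p$ as above, there is in each population a random variable $Y_p\in[0,1]$ with*
$$\big|Y_p-E[Y(\bar v)\mid\mathcal U]\big|\le Kmp\tag{3}$$
*and with the following property. For all $\theta_0\in\mathbb R^d$ and all $\eta,B,h$ as above, $|\mathcal E(\eta,B,h)|\le1$, and*
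$$E\big[Y_p\,e^{i\theta_0^\top S}\,\mathcal E(\eta,B,h)\big]\tag{4}$$
*is the same in the two populations.*

*Proof:* Take $n$ so large that $\bar v$ and the test functions are constant in $t$ on the cells. Draw $\xi_1,\dots,\xi_n$ independently of one another and of the subject, with
$$\Pr(\xi_k=v)=p\quad(v\in\mathcal V),\qquad \Pr(\xi_k=*)=1-mp.$$
Write $E_\xi$ for the average over these draws with the subject fixed. On $I_k$, let the schedule $\bar v^\xi$ equal $\xi_k$ if $\xi_k\neq *$, and equal $\bar v$ otherwise.

Put $a_k^v=\eta_v^\top\Delta_kC^v$ and $b_k^v=(\Delta_kC^v)^\top B_v\,\Delta_kC^v$, with $\eta_v$ and $B_v$ evaluated on $I_k$. Then $(a_k^v)^2\le p\,b_k^v$. Define
$$\varphi_k^v=\begin{cases}f_v(k/n,\Delta_kJ^v)&\text{if }\Delta_kJ^v\ne0,\\ i\,a_k^v-b_k^v&\text{if }\Delta_kJ^v=0\text{ and }b_k^v\le p,\\ 0&\text{otherwise,}\end{cases}$$
and set $g_k(*)=1$ and $g_k(v)=1+\varphi_k^v/p$.

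We have $|g_k|\le1$. This is clear in the first and third cases. In the second, omitting indices,
$$|g_k(v)|^2=1-2b/p+(a^2+b^2)/p^2\le1,$$
because $a^2\le pb$ and $b^2\le pb$.

The value $g_k(\xi_k)$ is a function of $\xi$ and of the path recorded under $\bar v^\xi$. Hence
$$T_n=E\,E_\xi\Big[Y(\bar v^\xi)\,e^{i\theta_0^\top S}\prod_kg_k(\xi_k)\Big]$$
is the same in the two populations. In $T_n$ we may replace $Y(\bar v^\xi)$ by $R(\xi)=E[Y(\bar v^\xi)\mid\mathcal U]$. Let $\bar R_n=E_\xi R$.

*Step 1: separating the outcome from the weight.* Write
$$\prod_kg_k-\prod_kE_\xi g_k=\sum_k\Big(\prod_{l<k}g_l\Big)(g_k-E_\xi g_k)\Big(\prod_{l>k}E_\xi g_l\Big).$$
The $k$-th term has mean zero given the draws other than $\xi_k$. When multiplying it by $R$ and averaging, we may therefore subtract from $R$ its average over $\xi_k$. By (1), what remains of $R$ is at most $K/n$ in absolute value. Also $E_\xi|g_k-E_\xi g_k|\le2E_\xi|g_k-1|=2\sum_v|\varphi_k^v|$. Thus
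$$\Big|E_\xi\Big[R\prod_kg_k\Big]-\bar R_n\prod_kE_\xi g_k\Big|\le\frac{2K}{n}\sum_{k,v}|\varphi_k^v|.\tag{5}$$

For each subject the number of cells containing a jump is bounded in $n$, and always $|\varphi_k^v|\le2p$. On the other cells $\varphi_k^v\to0$ uniformly, because $C$ is uniformly continuous. So the right side of (5) tends to zero almost surely. The left side is at most 2, and so it tends to zero in mean.

*Step 2: the limit of the mean weight.* We have $E_\xi g_k=1+\sum_v\varphi_k^v$. Almost surely, for large $n$, every $b_k^v\le p$ and no cell contains two jump times. The factor of the cell containing a jump time $t$ tends to $1+h(t,\delta M(t))$.

Every other factor is $1+w_k$, where $w_k=i\eta^\top\Delta_kC-\sum_vb_k^v$. Here $\max_k|w_k|\to0$, so omitting the jump cells does not affect the following limits. By (iii), in probability,
$$\sum_kw_k\to i\!\int\eta^\top dC-\sum_v\int\mathrm{tr}(B_v\,dQ^v),\qquad\sum_kw_k^2\to-\int\eta^\top dQ\,\eta,\qquad\sum_k|w_k|^3\to0.$$
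Since $\log(1+w)=w-w^2/2+O(|w|^3)$, it follows that $\prod_kE_\xi g_k\to\mathcal E(\eta,B,h)$ in probability. The products have modulus at most 1. Hence so does $\mathcal E$, and the convergence also holds in mean.

*Step 3: the choice of $Y_p$.* We have shown that $T_n=E[\bar R_ne^{i\theta_0^\top S}\mathcal E]+o(1)$. The variables $\bar R_n$ do not depend on $\theta_0,\eta,B$ or $h$. They lie in $[0,1]$, and by (1) they satisfy the bound (3). Choose a subsequence along which they converge weakly in $L^2$ in both populations, and call the limits $Y_p$. Weak limits preserve the bounds. Along this subsequence $T_n$ tends to (4). $\square$

### 3.3 Sufficiency

*Proof that (c) implies (a):* Take two equivalent conforming populations. Fix a schedule $\bar v$, a vector $\theta_0$ and a vector-valued step function $\theta$. Put $\eta=A^\top\theta$. Fix $p$, and take $Y_p$ from Lemma 3. We say that a quantity *agrees* if it is the same in the two populations.

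*Step 1: removing the covariation.* Fix an admissible $h$. Let $\beta=\sup_t|\eta(t)|^2/p$, and let $B^0$ have every block equal to $\beta$ times the identity. In each population define a finite complex measure by
$$\kappa(F)=E\big[Y_p\,e^{i\theta_0^\top S}\,\mathcal E(\eta,B^0,h)\,1\{Q^{sw}\in F\}\big].$$
Apply Lemma 3 with $B=B^0+B'$, where the $B'_v$ are positive semidefinite step functions. It shows that the $\kappa$-integral of
$$\exp\Big\{-\sum_v\int\mathrm{tr}(B'_v\,dQ^v)\Big\}$$
agrees. These functions of $Q^{sw}$ are bounded, include the constant 1, are closed under multiplication, and generate the Borel $\sigma$-field. By the monotone class theorem, $\kappa$ agrees.

By (c1), on $\mathcal Q$ the quantity $\int\eta^\top dQ\,\eta$ is a function $\gamma(Q^{sw})\ge0$. We may take $\gamma$ to be Borel. Indeed, a countable union of compact subsets of $\mathcal Q$ carries the law of $Q$ in both populations, and $\gamma$ is continuous on the image of each compact set. Set it to zero outside these images.

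The trace $\mathrm{tr}\,Q(1)$ is also a function of $Q^{sw}$. Integrate the bounded function
$$1\{\mathrm{tr}\,Q(1)\le\tau\}\,\exp\{\beta\,\mathrm{tr}\,Q(1)-\gamma(Q^{sw})/2\}$$
against $\kappa$, and let $\tau\to\infty$. By bounded convergence,
$$E\Big[H\prod_t\{1+h(t,\delta M(t))\}\Big]\ \text{ agrees for every admissible }h,\tag{6}$$
where $H=Y_p\exp\{i\theta_0^\top S+i\int\eta^\top dC\}$. Note that $|H|\le1$.

*Step 2: moment measures of the jumps.* Let $h_0(t,y)=-\frac p2\,\#\{v:y^v\ne0\}$. This is admissible, and $0<1+h_0\le1-p/2$ whenever $y\ne0$.

For $r\ge1$ define a complex measure $\rho_r$ on $((0,1]\times\mathcal J)^r$ by
$$\int\psi\,d\rho_r=E\Big[H\sum_{t_1,\dots,t_r}\psi\big((t_l,\delta M(t_l))_{l\le r}\big)\prod_{t\notin\{t_1,\dots,t_r\}}\{1+h_0(t,\delta M(t))\}\Big].$$
The sum is over ordered tuples of distinct jump times. The total variation of $\rho_r$ is at most $\sup_{\ell\ge r}\ell^r(1-p/2)^{\ell-r}$, which is finite. No moment condition on the number of jumps is needed.

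Call a function *elementary* if it has the form $1_I(t)f(y^v)$, where $I$ is a cell of some grid and $f$ is real, bounded and measurable with $f(0)=0$. If $h_1,\dots,h_r$ are elementary, then $h_0+\sum_ls_lh_l$ is admissible for small real $s_l$. Substitute it in (6) and differentiate once in each $s_l$ at zero. Differentiation under the expectation is justified by the same geometric bound, with $p/4$ in place of $p/2$. We find that
$$\int h_1\otimes\dots\otimes h_r\,d\rho_r\ \text{ agrees.}\tag{7}$$

*Step 3: the use of (c2).* Put $u(t,y)=e^{i\eta(t)^\top y}-1-h_0(t,y)$. We claim that a finite complex measure $D$ on $(0,1]\times\mathcal J$ that annihilates all elementary functions also annihilates $u$.

It annihilates $h_0$, which is a sum of elementary functions. Let $I$ be a cell on which $A$ and $\theta$ are constant. The real and imaginary parts of $D(I\times\cdot)$ are each a difference of two finite measures that satisfy the hypothesis of (c2). So $D(I\times\cdot)$ annihilates every bounded measurable function of $Ay$ that vanishes when $Ay=0$. One such function is $e^{i\theta^\top Ay}-1$. Summing over cells proves the claim.

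Apply the claim to the difference between the two versions of $\rho_r$, one coordinate at a time. At stage $l$ the earlier coordinates are integrated against $u$, and the later ones against elementary functions. Starting from (7), we obtain that $\int u^{\otimes r}d\rho_r$ agrees for every $r$.

*Step 4: continuation.* Consider
$$\Psi(\lambda)=E\Big[H\prod_t\{1+(h_0+\lambda u)(t,\delta M(t))\}\Big].$$
This is holomorphic on the open convex set of complex $\lambda$ for which $\sup_{t,\,y\ne0}|1+h_0+\lambda u|<1$. That set contains $[0,1)$, because for $0\le\lambda\le1$
$$|1+h_0+\lambda u|=\big|(1-\lambda)(1+h_0)+\lambda e^{i\eta^\top y}\big|\le1-(1-\lambda)p/2.$$

The value $\Psi(0)$ agrees by (6). The derivatives $\Psi^{(r)}(0)=\int u^{\otimes r}d\rho_r$ agree by Step 3. Hence $\Psi$ agrees on $[0,1)$, and at $1$ by bounded convergence. But
$$\Psi(1)=E\Big[Y_p\exp\Big\{i\theta_0^\top S+i\!\int\theta^\top d(A\cdot M)\Big\}\Big].$$

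By (3), replacing $Y_p$ by $Y(\bar v)$ changes this by at most $E\min(1,Kmp)$, which tends to zero with $p$. So the expression agrees with $Y(\bar v)$ in place of $Y_p$.

Since $\theta_0$ and $\theta$ are arbitrary, and $A\cdot M$ is determined by its values at dyadic times, uniqueness of Fourier transforms shows that $E[Y(\bar v)\Phi(S,A\cdot M)]$ agrees. Finally, replacing $Y$ by the constant 1 in both populations preserves equivalence and gives the law of $(S,A\cdot M)$. $\square$

## 4 Identification of Nested Counterfactuals

A nested counterfactual is specified by finitely many *copies* of the variables. A copy $c$ belongs to a variable $j(c)$. It reads a fixed treatment value, its own value, and one copy of each parent of $Z_{j(c)}$ among the other variables. The outcome likewise reads a treatment value and one copy of each of its parents among the variables.

We evaluate the copies by recursive substitution on a grid. Let $[z]_n=\lfloor n^2z\rfloor/n^2$, and put
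$$Z_0^c=[S_{j(c)}]_n,\qquad Z_k^c=\big[Z_{k-1}^c+\Delta_kM_{j(c)}^{v_k^c}\big]_n.\tag{8}$$
Here $v_k^c$ is the state formed from the values that $c$ reads at step $k-1$, with unread coordinates set to zero. The values read by the outcome form a schedule in the same way. Let $Y_n$ be the outcome under that schedule.

The counterfactual trajectories and the nested outcome are the limits in probability of these quantities. For a differential equation, (8) is Euler's scheme with a total rounding error of at most $(n+1)/n^2$. Statements about a nested counterfactual refer to the populations in which it exists.

**Lemma 4** *Consider a class of populations and a nested counterfactual. For each possible history $\zeta=(Z_k^c)$ in (8), let $A_\zeta$ select on $I_k$ the coordinate $(v_k^c,j(c))$ for each copy $c$. Suppose that, on the finitely many states involved, the class conforms to a specification satisfying (c) for $A_\zeta$. Then the joint law of the trajectories and the mean of the nested outcome are identified.*

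*Proof:* For fixed $n$ there are countably many histories. The event that (8) produces $\zeta$ is determined by $S$ and $A_\zeta\cdot M$. On this event $Y_n=Y(\bar v_\zeta)$ for a fixed schedule $\bar v_\zeta$. By Theorem 2, the probability of the event and the integral of $Y_n$ over it are identified. Sum over $\zeta$ and let $n\to\infty$. $\square$

### 4.1 The pure direct effect

Let every variable have one copy, which reads $x=0$ and all the other copies. Let the outcome read these copies and $x=1$. This defines $Y(1,Z(0))$, where $Z$ is the whole vector of variables. Each $A_\zeta$ selects a single block at each time, so (c) holds for every specification. The same is true for $Y(0,Z(0))$. Hence the PDE is identified with no restriction on the noise.

This is not because (i)–(iv) restrict the joint law of the usual counterfactuals.

**Example 1** Let binary variables $Z(0),Z(1),Y(x,z)$ have any joint law. Put $S=0$ and $M^{(x,z)}(t)=tZ(x)$. Let $Y(\bar v)$ be the bilinear interpolation of the four values $Y(x,z)$, evaluated at $\int x\,dt$ and at $2\int z\,dt$ truncated to $[0,1]$. Then (i)–(iv) hold, and the nested outcomes are exactly $Y(x,Z(x'))$. In particular, the laws that attain the bounds in Appendix C of R&R occur in our model.

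### 4.2 Differential equations and diffusions

Call $Z_j$ a *diffusion* if, for every state,
$$M_j^v(t)=\int_0^tb_j^v(s)\,ds+\int_0^t\sigma_j^v(s)\,dW_j(s).\tag{9}$$
Here $W_j$ is a Brownian motion in some filtration, and the coefficients are progressively measurable processes for which the integrals exist. We require either that all the $\sigma_j^v$ are strictly positive or that all are zero.

A population is a *diffusion system* if every variable is a diffusion in a common filtration. The $W_j$ may be correlated. The coefficients are unknown and may depend on any hidden variables in the filtration. Since the drifts are arbitrary, (9) does not imply rank preservation; Example 1 is a diffusion system.

**Theorem 5** *Among diffusion systems, the joint law of $S$ and all the $M^v$ is identified. So is $E[Y(\bar v)\Phi]$ for every bounded measurable function $\Phi$ of them. Consequently the joint law of any counterfactual trajectories, and the mean of any nested outcome, are identified.*

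*Proof:* It suffices to consider each finite set of states. Write $d\langle W_i,W_j\rangle=r_{ij}\,dt$, and denote time derivatives by a dot. Then $\dot Q_{(v,i),(w,j)}=\sigma_i^v\sigma_j^wr_{ij}$. Therefore, for almost every $t$,
$$\dot Q_{(v,i),(w,j)}=\dot Q^v_{ij}\,\big(\dot Q^w_{jj}/\dot Q^v_{jj}\big)^{1/2},\tag{10}$$
where the right side is read as zero if $\dot Q^v_{jj}=0$.

Let $\mathcal Q$ be the Borel set of absolutely continuous paths satisfying (10), and let $\mathcal J$ be empty. On $\mathcal Q$ the single-world part determines $Q$. So (c) holds for every $A$, and Theorem 2 and Lemma 4 apply. $\square$

Thus experiments determine the proportion of subjects whose blood pressure is raised by smoking, and the whole distribution of the amount. When all $\sigma_j^v=0$, the noise specification can itself be checked by experiment. The absence of jumps is a single-world statement, and $Q^{sw}=0$ forces $Q=0$.

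### 4.3 Counts of events

**Example 2** Let $M^x$ count the events, such as hypertensive episodes, that would occur under treatment $x$. A jump of $(M^0,M^1)$ has one of the patterns $(1,0)$, $(0,1)$ or $(1,1)$. A measure $\nu$ on these patterns has single-world rates $\nu_{10}+\nu_{11}$ and $\nu_{01}+\nu_{11}$. These determine $\nu$ exactly when at least one pattern is excluded.

By Theorem 2, the joint law of the two counting processes is identified if and only if $\mathcal J$ omits a pattern. Omitting $(1,1)$ resembles the sufficient-cause model in §4.4 of R&R. Here, however, the two processes need not be independent, and they may share any frailty.

## 5 Models in which the FFRCISTG Model is an NPSEM

Say that a population has *separate noise* if, for $i\ne j$ and all states $v,w$, the processes $M_i^v$ and $M_j^w$ have zero covariation and no common jump.

**Theorem 6** *Suppose that a population obeys the FFRCISTG model (2).*

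*(a) If it is a diffusion system, then $Z_1,\dots,Z_d$ obey the NPSEM. Moreover $E[Y(\bar v)\mid\epsilon_1,\dots,\epsilon_d]=E[Y(\bar v)]$ for every schedule.*

*(b) Suppose instead that it has separate noise, and that the $M^v$ are semimartingales in a common filtration with no fixed time of discontinuity. Then for any schedules $\bar v^0,\dots,\bar v^d$ and bounded measurable $\Phi_j$,*
$$E\Big[Y(\bar v^0)\prod_j\Phi_j(S_j,N_j^{\bar v^j})\Big]=E[Y(\bar v^0)]\prod_jE\big[\Phi_j(S_j,N_j^{\bar v^j})\big].\tag{11}$$

*Proof:* Form a second population from $d+1$ independently drawn subjects. Take the outcomes from subject $0$ and the mechanism $\epsilon_j$ from subject $j$. In the product filtration all the processes remain semimartingales, so (iii) holds. Assumption (iv) holds with the product of the $\sigma$-fields $\mathcal U$, and with the $K$ of subject $0$.

By (2), the two populations are equivalent. The asserted conclusions hold in the second by construction. It remains to show that the quantities involved are identified.

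For (a), the second population is again a diffusion system, and Theorem 5 applies.

For (b), the second population again has separate noise. This is because independent continuous semimartingales have zero covariation, and independent processes without fixed discontinuities have no common jump.

Let $\mathcal Q$ consist of the paths whose entries for different variables vanish. Let $\mathcal J$ consist of the nonzero vectors whose nonzero entries all belong to one variable. Let $A(t)$ select the coordinate $(v^j(t),j)$ for each $j$.

Then $\int_0^tA\,dQ\,A^\top$ is diagonal with single-world entries, which gives (c1). Let $e_j$ denote the unit vectors. If $\phi(0)=0$ and $y\in\mathcal J$, then
$$\phi(A(t)y)=\sum_j\phi\big(y_j^{v^j(t)}e_j\big).\tag{12}$$
Each term depends on one block and vanishes when that block is zero. This gives (c2), and Theorem 2 applies. $\square$

Conversely, the NPSEM implies the independence in (2) among $Z_1,\dots,Z_d$. So on the variables of a diffusion system the two models coincide.

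For $d=1$ and binary $Y$, equation (11) is the cross-world independence on which the mediation formula rests. Combined with (8) it gives, on every grid,
$$E[Y_n]=\sum_{\bar z}E[Y(1,\bar z)]\,\Pr(\text{the untreated grid path is }\bar z).$$

It is instructive to revisit Appendix B of R&R. There a substance $U$ affects blood pressure only in the absence of nicotine, and infarction only in the presence of tar. Under constant smoking or constant abstinence it is not a common cause. Under a schedule containing periods of both it becomes one. Condition (2) covers such schedules, and is therefore stronger than the FFRCISTG model for constant treatments.

Cross-world confounding can escape all schedules when it is confined to a single instant.

**Example 3** Let $S=0$, $M_1^v=(1-x)W$ and $M_2^v=xW'$, where $W$ and $W'$ are Brownian motions. Let $Y(\bar v)=\frac12\{1+\cos\int(z_1+z_2)\,dt\}$. In one population $W'=W$, and in the other they are independent.

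Any schedule uses $W$ and $W'$ on disjoint sets of times. So the populations are equivalent and both obey (2), but only the second is an NPSEM. Let $Z_1$ read $x=0$ and $Z_2$ read $x=1$. The argument of the cosine is then centered Gaussian, with variance $4/3$ in the first population and $2/3$ in the second. The nested means therefore differ.

## 6 Path Specific Effects

Let $G$ be a directed acyclic graph on $X,Z_1,\dots,Z_d,Y$, in which $X$ has no parents and $Y$ has no children. Let $\pi$ be a set of directed paths from $X$ to $Y$. The counterfactual $Y^\pi$ transmits $x=1$ along the paths in $\pi$ and $x=0$ along the others.

To write it in the form (8), take a directed path $\beta$ from $Z_j$ to $Y$. Let $\pi_\beta$ be the set of directed paths $\alpha$ from $X$ to $Z_j$ for which the concatenation $\alpha\beta$ lies in $\pi$. The copies of $Z_j$ are the distinct sets $\pi_\beta$.

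The copy $\pi_\beta$ reads $x=1$ if and only if it contains the edge $X\to Z_j$. From a parent $Z_i$ it reads the copy $\pi_{\beta'}$, where $\beta'$ is the edge $Z_i\to Z_j$ followed by $\beta$. This depends on $\beta$ only through $\pi_\beta$. The outcome is treated in the same way, with $\beta$ empty. A variable with more than one copy is a *recanting witness* (Avin et al., 2005).

**Theorem 7** *Let $\Gamma$ be any subset of $\{Z_1,\dots,Z_d\}$. Consider the populations for $G$ that have separate noise and in which every variable in $\Gamma$ is a diffusion. In this class $E[Y^\pi]$ is identified if and only if every recanting witness belongs to $\Gamma$.*

*Proof:* ($\Leftarrow$) Begin with the specification in the proof of Theorem 6(b). For each $Z_j\in\Gamma$, add the requirements that it has no jumps, and that its entries of $Q$ are absolutely continuous and satisfy (10) with $i=j$.

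Consider a matrix $A_\zeta$ from Lemma 4. The entries of $\int_0^tA_\zeta\,dQ\,A_\zeta^\top$ for copies of different variables vanish. The diagonal entries are single-world. An entry for two copies of one variable concerns a member of $\Gamma$, and so is determined by (10). This gives (c1).

A variable that can jump has at most one copy. Hence the decomposition (12) holds, with the sum taken over the copies of such variables. This gives (c2), and Lemma 4 applies.

($\Rightarrow$) Let $L\notin\Gamma$ be a recanting witness. Then there is a path $\alpha$ from $X$ to $L$ such that $\alpha\beta\in\pi$ for some, but not all, paths $\beta$ from $L$ to $Y$. Let $\mathcal D$ consist of $L$ and its descendants other than $Y$. Put $S=0$ and define the mechanisms as follows.

- A variable strictly inside $\alpha$ grows at rate 1 when its predecessor on $\alpha$ is nonzero, and at rate 0 otherwise.
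- $M_L^v=W$ when the predecessor of $L$ on $\alpha$ is zero in $v$, and $M_L^v=W'$ otherwise. Here $W,W'$ are Brownian motions.
- Every other variable in $\mathcal D$ grows at a rate equal to the sum of its parents in $\mathcal D$.
- All remaining variables have rate 0.
- $Y(\bar v)=\frac12(1+\cos T)$, where $T$ is the time integral of the sum of the parents of $Y$ in $\mathcal D$.

These definitions do not conflict, since $G$ is acyclic. Take $W'=W$ in one population, and $W'$ independent of $W$ in the other. Both populations belong to the class. Under any schedule $N_L^{\bar v}$ is a Brownian motion and everything else recorded is deterministic. The populations are thus equivalent.

In (8), a signal $x=1$ travels along $\alpha$ in a bounded number of cells, while $x=0$ leaves the variables inside $\alpha$ at zero. So the copy $\pi_\beta$ of $L$ converges uniformly to $W'$ if $\alpha\beta\in\pi$, and to $W$ otherwise. Each edge of $\beta$ then contributes one integration in time. Hence $Y^\pi$ exists, with
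$$T=\int k_0\,dW+\int k_1\,dW',\qquad k_1(t)=\sum_{\beta:\,\alpha\beta\in\pi}\frac{(1-t)^{|\beta|}}{|\beta|!}.$$
Here $|\beta|$ is the number of edges of $\beta$, and $k_0$ is the same sum over the remaining paths $\beta$.

Both $k_0$ and $k_1$ are positive on $(0,1)$. The variance of $T$ is $\int(k_0+k_1)^2$ in the first population and $\int(k_0^2+k_1^2)$ in the second. So $E[Y^\pi]=\frac12(1+e^{-\mathrm{var}(T)/2})$ differs between them. $\square$

With $\Gamma$ empty, the criterion is the one that Avin et al. (2005) obtained under an NPSEM without hidden confounding. Here it holds with neither assumption.

In Figure 2(b) of R&R, a common cause $L$ of $Z$ and $Y$ is affected by treatment. It is a recanting witness for the PDE relative to $Z$, so the NPSEM does not identify that effect. Under separate noise, Theorem 7 identifies it whenever $L$ is a diffusion. The counterfactuals $L(0)$ and $L(1)$ need be neither independent nor rank preserving.

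## 7 Conclusion

Table 1 summarizes the results on identification.

| Assumption on the noise | PDE relative to all of $Z$ | Path-specific effects with no recanting witness | All path-specific effects | Joint law of all trajectories |
|---|---|---|---|---|
| None | Y | N | N | N |
| Separate noise | Y | Y | N | N |
| Diffusion system | Y | Y | Y | Y |

*Table 1: Identification from experiments under (i)–(iv), with no independence assumptions. 'N' means that identification fails for some graph; see Example 3 and Theorem 7.*

The objection to the NPSEM has been that it makes claims that no experiment can refute. For systems of differential equations satisfying (ii), its claims about the trajectories follow from single-world claims. For noisy systems, what may remain untestable is how the noise of different worlds is coupled at one instant. Theorem 2 says exactly which specifications of that coupling are enough.

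Our results concern identification only. The proof uses arbitrarily fast switching and analytic continuation, and it gives no rate of estimation. We have not treated processes with infinitely many jumps, nor sharp bounds when condition (c) fails.

## Appendix: The Need for Assumptions (ii) and (iv)

In both examples $U$ and $U'$ are fair binary variables. They are equal in one population and independent in the other.

*Carry-over through an unrecorded state.* Let $s=2\int_0^{1/2}x\,dt$. Suppose that $Z$ stays at zero until time $1/2$, and then grows at rate $U(1-2s)_++U'(2s-1)_+$. This violates (ii). Every schedule reveals at most one of $U$ and $U'$, so no experiment distinguishes the populations. Yet the final values of $Z$ under constant abstinence and constant smoking are $U/2$ and $U'/2$. Their joint law differs between the populations, although every path is Lipschitz.

*An outcome sensitive to arbitrarily brief changes.* Let $M^{(x,z)}(t)=(1-x)Ut$. Let $Y(\bar v)=U'$ if $x\equiv1$, and $Y(\bar v)=0$ otherwise. Only (iv) fails. Again every schedule reveals at most one of $U$ and $U'$. For a schedule with $x\equiv1$, however, $E[Y(\bar v)M^{(0,0)}(1)]$ is $1/2$ in one population and $1/4$ in the other.
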